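\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newcommand{\ood}{\mathbf{OOD}}
\newcommand{\WGra}{\mathbf{WGra}}
\newcommand{\Part}{\mathbf{Part}}
\newcommand{\F}{\mathscr{F}}
\DeclareMathOperator{\card}{card}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{ex}[theorem]{Example}

\begin{document}

\title{Rank-based linkage: shrinking balls and a short proof of functoriality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rank-based linkage clusters a set of objects, each of which ranks a few of the
others. Darling, Grilliette and Logan proved that it is a functor from partially
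out-ordered digraphs to partitioned sets. We give a shorter proof of the full
theorem. Attach to each arc $x\to z$ a ball, consisting of the out-neighbors of
$x$ that are not ranked behind $z$. An arc-preserving injection is a morphism
exactly when it enlarges no ball. The weight of a link is the size of a set that
grows with the arcs, after two balls have been removed from it. Hence weights
cannot fall, and clusters cannot split. The argument also covers the insertion
of new nearest neighbors ahead of old ones, which the original morphisms exclude.
\end{abstract}

{\small
\noindent\textbf{Keywords:} clustering, functor, ordinal data, nearest neighbors,
conflict focus\\
\textbf{MSC class:} Primary: 62H30; Secondary: 05C20
}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

\subsection{Data science motivation}
A growing data set has to be clustered many times. Two features of a clustering
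method are then useful:
\begin{enumerate}
\item[(a)] It needs only \emph{local rankings}, in which each object compares a
few others by their similarity to itself.
\item[(b)] Its clusters \emph{survive updates}: new data may enlarge or merge
them, but will not divide them.
\end{enumerate}
The rank-based linkage algorithm of Darling, Grilliette \& Logan \cite{dgl} has
feature (a) by design. Their main result \cite[Theorem 5.31]{dgl}, that the
algorithm is a functor, is a precise form of (b).

\subsection{Balls in place of order axioms}
The algorithm weights a pair of objects by counting third objects that vote for
it. We separate the conditions on a voter into those that say which arcs are
present and those that mention the rankings. The latter say that the voter lies
outside two balls. The proof then comes down to one observation:
\begin{center}
\textit{along a morphism, no arc is lost and no ball gains an element.}
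\end{center}
In fact this property characterizes morphisms among injections, so it also
explains why morphisms compose.

\subsection{Goal and outline}
Our goal is Theorem \ref{th:main}, which contains Theorems 5.29 and 5.31 of
\cite{dgl} and the naturality in the cut-off parameter. Partial orders, loops,
infinite sets and all cut-offs $t\in[0,\infty]$ are allowed, and no concordance
is assumed. The proof uses no result from \cite{dgl} or elsewhere.
\begin{enumerate}
\item[(a)] Section \ref{s:cluster} describes the algorithm in terms of balls.
\item[(b)] Section \ref{s:functor} proves the theorem from a single lemma, and
compares this proof with the original.
\item[(c)] Section \ref{s:app}, which is not needed for the theorem, treats
updates of $K$-nearest neighbor digraphs.
\end{enumerate}

\subsection{Related literature}
The algorithm, the categories and the theorem are due to \cite{dgl}, which has
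the only earlier proof known to us; we use the numbering of the published
version. The plan of showing that every voter remains a voter is also theirs
\cite[Lemmas 5.27 and 5.28]{dgl}. Carlsson \& M\'emoli \cite{car} developed the
view of clustering schemes as functors, and our passage from edges to components
is the usual argument for single linkage.

The union of two balls used below is a version of the \emph{conflict focus} in
the partitioned local depth of Berenhaut, Moore \& Melvin \cite{ber}. Baron et
al.\ \cite[equation (4) and Definition 4.2]{bar} write the focus as such a union,
both for full rankings and for nearest neighbors, and \cite[Section 4.4]{dgl}
relates it to in-sway. Our contribution is the characterization of morphisms by
balls (Lemma \ref{l:ball}) and the shorter proof that results.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Hierarchical clustering in terms of balls}\label{s:cluster}

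\subsection{Out-ordered digraphs and their balls}
A \emph{partially out-ordered digraph} $D=(S,\Gamma,\preceq)$ consists of a set
$S$ and, for each $x\in S$, a subset $\Gamma(x)\subseteq S$ of \emph{friends}
with a partial order $\preceq_x$ on it. Write $x\to y$ when $y\in\Gamma(x)$, and
call this an \emph{arc}. Write $z\prec_x y$ when $z\preceq_x y$ and $z\neq y$.

\begin{defn}[Ball]
The \emph{ball} of an arc $x\to z$ is
\[
B(x,z):=\{y\in\Gamma(x): z\not\prec_x y\}.
\]
\end{defn}

The ball always contains $z$. If $\preceq_x$ is total, it is the list of friends
of $x$ up to and including $z$. In general it also contains the friends that
are incomparable with $z$.

\subsection{In-sway and clusters}
A \emph{link} is a pair $\{x,z\}$ with $x\to z$ and $z\to x$; we permit $x=z$.
Its set $\F(x,z)$ of \emph{third wheels} consists of those $y\in S$ for which
\[
x\leftarrow y\to z,\qquad\text{or}\qquad x\to y\to z,
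\qquad\text{or}\qquad x\leftarrow y\leftarrow z.
\]

\begin{defn}[Rank-based linkage]\label{d:rbl}
The \emph{in-sway} of a link is
\begin{equation}\label{e:sway}
\sigma(\{x,z\}):=\card\Bigl(\F(x,z)\setminus\bigl(B(x,z)\cup B(z,x)\bigr)\Bigr),
\end{equation}
where an infinite set counts as $\infty$. The \emph{linkage graph}
$\mathcal{L}(D)$ has vertex set $S$, the links as edges, and edge weights
$\sigma$. For $t\in[0,\infty]$, let $E_t$ be the set of links with
$\sigma\geq t$. The \emph{clustering} $\mathcal{R}_t(D)$ is the set $S$,
partitioned into the connected components of $(S,E_t)$.
\end{defn}

\subsection{Agreement with the original algorithm}\label{s:agree}
The condition $y\notin B(x,z)\cup B(z,x)$ reads
\begin{equation}\label{e:test}
\bigl(y\notin\Gamma(x)\ \text{ or }\ z\prec_x y\bigr)
\quad\text{and}\quad
\bigl(y\notin\Gamma(z)\ \text{ or }\ x\prec_z y\bigr).
\end{equation}
So \eqref{e:sway} counts the third wheels satisfying \eqref{e:test}, which is
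the definition of in-sway in \cite[Definition 5.26]{dgl}.

The pseudocode \cite[Algorithm 1]{dgl} counts those $y\notin\{x,z\}$ that satisfy
\eqref{e:test} and are joined by an arc to each of $x$ and $z$, with at least one
of these arcs leaving $y$. The requirement $y\notin\{x,z\}$ is automatic, since
$z\in B(x,z)$ and $x\in B(z,x)$. The requirement on arcs admits every way of
directing the path $x,y,z$ except $x\to y\leftarrow z$, so it says that
$y\in\F(x,z)$. Thus the algorithm also computes \eqref{e:sway}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Functorial properties}\label{s:functor}

\subsection{Definitions}
There are two target categories.
\begin{itemize}
\item The objects of $\WGra$ are graphs, loops allowed, with edge weights in
$[0,\infty]$. A morphism is a map of vertices that sends each edge to an edge of
equal or greater weight.
\item The objects of $\Part$ are partitioned sets. A morphism is a map that sends
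each block into a block.
\end{itemize}
The source category $\ood$ has partially out-ordered digraphs as its objects,
and the following morphisms. Primed symbols always refer to
$D'=(S',\Gamma',\preceq')$.

\begin{defn}[{Neighborhood-ordinal injection, \cite[Definition 5.19]{dgl}}]
\label{d:mor}
A \emph{morphism} $D\to D'$ is an injection $\iota:S\to S'$ such that, for every
arc $x\to z$ of $D$:
\begin{enumerate}
\item[(i)] (arcs) $\iota x\to\iota z$ is an arc of $D'$;
\item[(ii)] (order) $\iota z\prec'_{\iota x}\iota y$ whenever $y\in\Gamma(x)$ and
$z\prec_x y$;
\item[(iii)] (ordinal sum) $\iota z\prec'_{\iota x}w$ whenever
$w\in\Gamma'(\iota x)\setminus\iota(\Gamma(x))$.
\end{enumerate}
\end{defn}

In \cite{dgl}, condition (ii) is written with non-strict orders. The two forms
are equivalent because $\iota$ is injective and the orders are reflexive.

\subsection{Morphisms shrink balls}

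\begin{lem}[Ball criterion]\label{l:ball}
An arc-preserving injection $\iota:S\to S'$ is a morphism if and only if
\begin{equation}\label{e:ball}
B'(\iota x,\iota z)\subseteq\iota\bigl(B(x,z)\bigr)
\quad\text{for every arc $x\to z$ of $D$.}
\end{equation}
\end{lem}

\begin{proof}
Relabel so that $\iota$ is an inclusion; then
$B(x,z)\subseteq\Gamma(x)\subseteq\Gamma'(x)$. On taking complements in
$\Gamma'(x)$, the inclusion \eqref{e:ball} says that $z\prec'_x y$ for every $y$ in
\[
\Gamma'(x)\setminus B(x,z)
=\{y\in\Gamma(x):z\prec_x y\}\ \cup\ \bigl(\Gamma'(x)\setminus\Gamma(x)\bigr).
\]
For the first set on the right this is (ii), and for the second it is (iii).
\end{proof}

In particular $\ood$ is a category. Identities satisfy \eqref{e:ball}, and a
composite of morphisms $\iota:D\to D'$ and $\kappa:D'\to D''$ is an
arc-preserving injection with
\begin{equation}\label{e:comp}
B''(\kappa\iota x,\kappa\iota z)\subseteq\kappa\bigl(B'(\iota x,\iota z)\bigr)
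\subseteq\kappa\iota\bigl(B(x,z)\bigr).
\end{equation}

\subsection{Conclusion: rank-based linkage is a functor}

\begin{theorem}[Darling, Grilliette \& Logan]\label{th:main}
For each morphism $\iota$ of $\ood$, put $\mathcal{L}(\iota):=\iota$ and
$\mathcal{R}_t(\iota):=\iota$. Then:
\begin{enumerate}
\item[(a)] $\mathcal{L}$ is a functor $\ood\to\WGra$.
\item[(b)] For each $t\in[0,\infty]$, rank-based linkage $\mathcal{R}_t$ is a
functor $\ood\to\Part$.
\item[(c)] For $0\leq s\leq t\leq\infty$, the identity maps of the underlying
sets form a natural transformation $\nu^{s,t}:\mathcal{R}_t\to\mathcal{R}_s$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\iota:D\to D'$ be a morphism, again regarded as an inclusion, and let
$\{x,z\}$ be a link of $D$. Since arcs are preserved, it is a link of $D'$ and
$\F(x,z)\subseteq\F'(x,z)$. By Lemma \ref{l:ball}, neither of its balls gains an
element. Hence
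\begin{equation}\label{e:key}
\F(x,z)\setminus\bigl(B(x,z)\cup B(z,x)\bigr)\ \subseteq\
\F'(x,z)\setminus\bigl(B'(x,z)\cup B'(z,x)\bigr).
\end{equation}
Thus $\sigma(\{x,z\})\leq\sigma'(\{x,z\})$, and $\iota$ is a morphism
$\mathcal{L}(D)\to\mathcal{L}(D')$. It follows that $E_t\subseteq E'_t$. Every
path in $(S,E_t)$ is therefore a path in $(S',E'_t)$, and $\iota$ is a morphism
$\mathcal{R}_t(D)\to\mathcal{R}_t(D')$. Both assignments leave functions
unchanged, so they preserve identities and composition. This proves (a) and (b).

For (c), the inclusion $E_t\subseteq E_s$ likewise makes the identity of $S$ a
morphism $\mathcal{R}_t(D)\to\mathcal{R}_s(D)$. Both routes around the naturality
square are the function $\iota$.
\end{proof}

\begin{rem}[Notation of the original]
In \cite{dgl} the functor $\mathcal{R}_t$ is written
$M^{\diamond}ZW_t^{\star}\mathcal{L}$. Here $W_t^{\star}$ keeps the edges of
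weight at least $t$, $Z$ turns them into a symmetric relation, and $M^{\diamond}$
takes its reflexive-transitive closure. None of these changes the function
underlying a morphism, so the composite is the $\mathcal{R}_t$ above.
Theorem 5.29 of \cite{dgl} also records the identity
$ZW_0^{\star}\mathcal{L}=N^{\star}F$, whose right side sends $D$ to its relation
of mutual friendship and $\iota$ to $\iota$. This says that $E_0$ is the set of
all links, which holds because $\sigma\geq0$.
\end{rem}

\subsection{The ball criterion versus the original proof}
There are three savings.
\begin{enumerate}
\item[(a)] The proof in \cite{dgl} works through the ordinal sum axiom twice:
once for composition (Lemma 5.20) and once for the persistence of a comparison
(Lemma 5.27). Each argument has two cases and auxiliary proofs by contradiction.
Here the order axioms are examined once, in the set identity of Lemma
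\ref{l:ball}. Because that lemma is an equivalence, composition reduces to the
transitivity of inclusion in \eqref{e:comp}.
\item[(b)] The persistence of voters (Lemma 5.28) is proved there through a
second description of third wheels (Lemma 5.25) and the functoriality of the
symmetric closure. Here it is the monotonicity of set difference in
\eqref{e:key}.
\item[(c)] The intermediate categories of digraphs, symmetric digraphs and
unweighted graphs are not needed, nor are their adjunctions or the horizontal
composition of natural transformations.
\end{enumerate}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Data science application: inserting near neighbors}\label{s:app}

\subsection{An update that is not a morphism}\label{s:update}
Let $S\subseteq S'$ be finite, and suppose that each $x\in S'$ totally orders
$S'\setminus\{x\}$. For $x\in S$, let $\Gamma(x)$ consist of the first $K$
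elements of $S\setminus\{x\}$. For $x\in S'$, let $\Gamma'(x)$ consist of the
first $K'$ elements of $S'\setminus\{x\}$. With the induced orders these define
$D$ and $D'$. Choose $K'$ large enough that
\begin{equation}\label{e:knn}
\Gamma(x)\subseteq\Gamma'(x)\quad\text{for all }x\in S.
\end{equation}
Section 5.7 of \cite{dgl} treats the inclusion $S\to S'$ as a morphism in this
situation. However, \eqref{e:knn} does not imply the ordinal sum axiom.

\begin{ex}[Points on a line]
Rank by distance in $S=\{0,3,7\}$ and $S'=\{0,1,3,7\}$, with $K=2$ and $K'=3$.
Then \eqref{e:knn} holds, but $B(0,3)=\{3\}$ and $B'(0,3)=\{1,3\}$. By Lemma
\ref{l:ball}, the inclusion is not a morphism.
\end{ex}

\subsection{Clusters survive nonetheless}
The conclusion drawn in \cite[Section 5.7]{dgl} is still correct, because a new
object entering a ball disqualifies no old voter.

\begin{prop}[Nearest neighbor update]
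In the setting of Section \ref{s:update}, assume \eqref{e:knn}. Then every link
of $D$ is a link of $D'$ with equal or greater in-sway. For every $t$, each block
of $\mathcal{R}_t(D)$ lies in a block of $\mathcal{R}_t(D')$.
\end{prop}

\begin{proof}
Let $x\to z$ be an arc of $D$. The set $\Gamma(x)$ is an initial segment of
$S\setminus\{x\}$ containing $z$, so it contains every element of
$S\setminus\{x\}$ that $x$ ranks no later than $z$. Hence
\[
S\cap B'(x,z)\subseteq B(x,z).
\]
By \eqref{e:knn}, a link $\{x,z\}$ of $D$ remains a link, and
$\F(x,z)\subseteq S\cap\F'(x,z)$. These inclusions give \eqref{e:key}, so the
in-sway does not fall. Therefore $E_t\subseteq E'_t$, and each component of
$(S,E_t)$ lies in a component of $(S',E'_t)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
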